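\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathcal G}
\newcommand{\GD}{\mathcal G_{\mathrm{DNN}}}
\newcommand{\B}{\mathcal B}

\begin{document}

\title{\large\bf A Short Proof of the Asymptotic Normality of\\
Machine Learning Predictions in Asset Pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liao, Ma, Neuhierl and Schilling state that pooled neural network and Fourier
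series forecasts of expected returns have a common first-order expansion and a
common normal limit. We give a short proof. One exponential moment bound
controls the linearization error by the in-sample excess loss. It replaces both
the convergence rate and the localized equicontinuity argument of the original
proof. The printed assumptions of the theorem need repair, so we state the
conditions on which the original argument relies and show by examples why they
are needed. The proof allows more complex models when the cross-section is
large, and it extends to diversified portfolios.
\end{abstract}

\section{Introduction}

Investors who forecast returns with neural networks, in the manner of
\citet*{gu2020}, need to know how precise the forecasts are. The question is
difficult because the estimator has no closed form, and because common risk
factors make the errors strongly dependent across assets. \citet*{lmns},
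henceforth LMNS, answer it in their Theorem~1. To first order, the forecast
error is a weighted time average of factor shocks, with the same weights for a
neural network as for a Fourier series regression. Their confidence intervals
rest on this result.

Their proof has several stages. A covering argument gives an $L^2$ convergence
rate for the fitted function. The rate confines the fit to a shrinking ball. A
second covering argument, on that ball and uniformly over $N$ Riesz
representers, shows that sample and population inner products are close. This
is combined with an approximate normal equation. Finally, asymptotic normality
is derived from the closed form of the Fourier estimator.

We keep the representers and the normal equation, and replace the first three
stages by one inequality. It says that a function whose sample and population
inner products differ substantially must fit the data worse than the true
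regression function. A least squares fit does not fit appreciably worse, so its
two inner products are close. The proof uses the bound $e^s\le1+s+s^2$ and one
union bound. It involves no convergence rate, no localization, and no
uniformity over representers. Normality follows directly from the expansion,
without the Fourier estimator.

We prove the whole conclusion of the theorem, but its hypotheses cannot be taken
as printed. Read literally, they exclude every nonzero linear Fourier space, so
the printed statement holds vacuously. With the obvious correction alone, it is
false. The original proof uses further conditions, for example that both spaces
allow a small step in the direction of each representer. We state these
conditions as assumptions. Appendix~\ref{app:add} identifies the step of LMNS
that calls for each one and gives the counterexamples.

Two of the printed conditions can also be weakened. With $N$ assets, $T=O(N)$
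periods and model complexity $p$, we need $p\log(NT)=o(N^{1/2})$ rather than
$o(T^{1/2})$. The regression function need only be approximated to order
$o(T^{-1/2})$ rather than $o(T^{-1})$.

\subsection*{Related Literature}

The closest work is LMNS, and we know of no other proof of their theorem. The
use of Riesz representers, and the perturbation of a sieve estimator in their
direction, come from \citet{newey1994}, \citet{shen1997}, \citet{chenshen1998}
and \citet{chenwhite1999}; see also \citet*{cls2014}. Our Lemma~\ref{lem:normal}
is this perturbation argument, which LMNS use as well. The general sieve
theorems require a convergence rate and a stochastic equicontinuity condition.
Those are the two steps that we avoid.

The device that removes them is borrowed from statistical learning.
\citet{rs2014} and \citet*{lrs2015} show that subtracting a quadratic
``offset'' from an empirical process can take the place of localization.
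Combining exponential moments of the excess loss with a union bound is an
established route to fast rates; see \citet{zhang2006} and \citet{vanerven2015}.
These papers bound prediction risk. Our contribution is to apply the device to
the remainder of an asymptotic expansion, in a panel where the errors are
independent only over time and the regressors only across assets.

Another strand changes the statistic instead. \citet{barendse2026} and
\citet{quaini2026} use orthogonal scores for inference on Sharpe ratios and on
forecast comparisons, respectively. We study the uncorrected forecast.

\section{The Distribution of Machine Learning Forecasts}

\subsection{The Model}\label{sec:model}

The model is that of LMNS. For assets $i\le N$ and periods $1\le t\le T$, excess
returns satisfy
\[
y_{i,t}=g(x_{i,t-1})+e_{i,t},\qquad
e_{i,t}=\beta_{i,t-1}'v_t+u_{i,t},\qquad
\beta_{i,t-1}=g_\beta(x_{i,t-1}).
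\]
Here $x_{i,t-1}$ is a vector of characteristics and $u_{i,t}$ is idiosyncratic.
The factors $f_t$ have a fixed dimension and a fixed mean $\lambda_f$, and
$v_t=f_t-\lambda_f$. We write $X$ for the collection of all characteristics up
to date $T$.

For $N\times T$ arrays put $\langle a,b\rangle_T=\frac1{NT}\sum_{i,t}a_{i,t}b_{i,t}$
and $\|a\|_T^2=\langle a,a\rangle_T$. A function $h$ is identified with the
array $h(x_{i,t-1})$. The population inner product is
$\langle h_1,h_2\rangle=\int h_1h_2\,d\mu$, where $\mu$ is the average of the
$NT$ distributions of the $x_{i,t-1}$.

Let $\G$ be either a space $\GD$ of neural networks or a Fourier space $\G_B$
with $J$ basis functions. The pooled estimator $\widehat g$ is any measurable
minimizer of $Q(h)=\|y-h\|_T^2$ over $\G$. For portfolio weights $w_j$, put
\[
L(h)=\sum_{j=1}^Nw_jh(x_{j,T}),\qquad
z_{T+1|T}=L(g),\qquad \widehat z_{T+1|T}=L(\widehat g).
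\]
As in the proof of LMNS, the weights and the forecast points $x_{j,T}$ are
treated as nonrandom; Section~\ref{sec:app} lets them be random. Limits are
taken as $T\to\infty$. The number of assets, the weights, the forecast points
and the two spaces may all change with $T$.

\subsection{The Intuition of the Forecast Error Expansion}

The following is Theorem~1 of LMNS, with its hypotheses made explicit.

\begin{theorem}\label{th1}
Let $\sum_j|w_j|=O(1)$, and let Assumptions~\ref{a1}--\ref{a3} of
Section~\ref{sec:ass} hold. There is a nonrandom function $\zeta^*$ such that,
for $\G=\GD$ and $\G=\G_B$ alike,
\begin{equation}\label{eq:exp}
\begin{aligned}
\widehat z_{T+1|T}-z_{T+1|T}
 &=\frac1T\sum_{t=1}^T\B_{t-1}(f_t-\E f_t)+o_P(T^{-1/2}),\\
\B_{t-1}&:=\frac1N\sum_{i=1}^N\zeta^*(x_{i,t-1})\beta_{i,t-1}'.
\end{aligned}
\end{equation}
Given $L$ and the pair of spaces, $\zeta^*$ is determined by the distribution of
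the characteristics. Put $V=\frac1T\sum_t\Var(\B_{t-1}f_t\mid X)$, which is also
common to the two methods. If $1/V=O_P(1)$, then
\begin{equation}\label{eq:clt}
\sqrt T\,V^{-1/2}(\widehat z_{T+1|T}-z_{T+1|T})\to^d\mathcal N(0,1).
\end{equation}
If the matrices $\Cov(f_t\mid X)$ are nonrandom, the same holds with $V$
replaced by $\overline V=\frac1T\sum_t\Var(\B_{t-1}f_t)$.
\end{theorem}

\begin{proof}
See Section~\ref{sec:p1}.
\end{proof}

The function $\zeta^*$ is chosen so that the forecast error is, up to a small
bias, the population inner product $\langle\widehat g-g,\zeta^*\rangle$. The
normal equation shows that the sample inner product
$\langle\widehat g-g,\zeta^*\rangle_T$ is close to $\langle e,\zeta^*\rangle_T$,
whose factor part is the leading term of \eqref{eq:exp}. The difficulty is to
compare the two inner products at a function fitted on the same data. We show
that, simultaneously for all $h\in\G$ within a fixed uniform distance of $g$,
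\begin{equation}\label{eq:key}
\sqrt{NT}\,\bigl|\langle h-g,\zeta^*\rangle-\langle h-g,\zeta^*\rangle_T\bigr|
\le T\,[Q(h)-Q(g)]+O_P\bigl(p\log(NT)\bigr).
\end{equation}
Least squares minimizes the right side. We therefore never need to know how
close $\widehat g$ is to $g$ in $L^2$.

\section{Application to Diversified Portfolios}\label{sec:app}

Assumption~\ref{a3} follows LMNS in requiring a representer for the value of a
function at each forecast point. It holds, for instance, if the characteristics
take a fixed finite set of values, each with $\mu$-probability bounded away from
zero, and both spaces contain every function on that set. With continuous
characteristics it is restrictive, since point evaluation is typically unbounded
on the linear span of a network class. For diversified portfolios our proof does
without it.

\begin{corollary}\label{cor}
Let Assumptions~\ref{a1} and~\ref{a2} hold. Let the forecast points be random,
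and suppose that for each $i$ the distribution of $x_{i,t}$ is the same for all
$0\le t\le T$. Let $w_i=\omega(x_{i,T})/N$ for a fixed bounded function
$\omega$. Suppose that Assumption~\ref{a3}(iii) holds with the single function
$\omega$ in place of the $m_j$. Then \eqref{eq:exp} and the normal limits of
Theorem~\ref{th1} hold with $\zeta^*=\omega$, under the same conditions on the
variance.
\end{corollary}

\begin{proof}
See Section~\ref{sec:p2}.
\end{proof}

For the equal-weighted portfolio, $\omega=1$. The condition on $\omega$ is then
automatic if each model has a free intercept, and $\B_{t-1}$ is the average
beta.

\section{Conclusion}

The common expansion of neural network and Fourier forecasts follows from an
approximate normal equation and inequality \eqref{eq:key}. Model complexity
enters only through one union bound. The two methods agree because both spaces
can move in the same directions, those that represent the portfolio.
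Example~\ref{ex1} shows that sharing a loss function is not enough.

\appendix

\section{Additional Results}\label{app:add}

This appendix compares the assumptions of Section~\ref{sec:ass} with those of
LMNS. The proofs in Section~\ref{sec:proofs} do not use it.

\subsection{The Original Hypotheses}

\paragraph{The printed conditions.}
LMNS assume independence of the characteristics across assets, conditionally
independent sub-Gaussian shocks, and a covering bound with
$p\log(NT)=o(T^{1/2})$. They also require $\varphi_\G=o(T^{-1})$, where
\[
\varphi_\G=\inf_{v\in\G}\ \sup_{h\in(\tau_Tg+\G)\cup\{g\}}\|v-h\|_\infty .
\]
This puts a translate of $\G$ inside one small ball, so $\G$ has diameter at
most $2\varphi_\G$. No nonzero linear space qualifies. The intended order must
be $\sup_h\inf_v$. With that order, and with $T=O(N)$, their conditions imply
our Assumption~\ref{a2}(i) and~(ii). We do not use their Assumptions 2(iii),
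3(iii) and 3(iv).

\paragraph{The conditions used in the proof.}
Each of our remaining conditions supports a step of their argument. Numbers in
the right column refer to LMNS. Where they take a step without stating a
condition, the formulation on the left is ours.

\begin{center}\small
\begin{tabular}{p{0.33\textwidth}p{0.59\textwidth}}
\toprule
Condition here & Step in LMNS\\
\midrule
\ref{a1}(i), $T\le CN$ &
Lemma 8 obtains a deviation bound on the scale $T^{-1/2}$ from independence
across $N$ assets.\\[3pt]
\ref{a1}(ii), bounded loadings &
Lemma 7 infers that $e_{i,t}$ is sub-Gaussian.\\[3pt]
\ref{a1}(iii), weak dependence of $u$ &
Proposition 6 discards the idiosyncratic term.\\[3pt]
\ref{a2}(iii) and \ref{a3}(ii), bounds on $\widehat g-g$ and $\zeta^*$ &
Lemma 8 uses $\|(h-g)m_j\|_{L^2}\le C\|h-g\|_{L^2}$, and a sub-Gaussian maximal
inequality for these products.\\[3pt]
\ref{a3}(i), continuity of evaluation &
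Proposition 6 takes $\mathcal A$ to be a finite-dimensional Hilbert space, which
is stronger.\\[3pt]
\ref{a3}(ii), $\max_j\|m_j\|_T=O_P(1)$ &
This is the hypothesis of Lemma 8.\\[3pt]
\ref{a3}(iii), steps along $m_j$ &
Lemma 8 treats $\widehat g\pm\tau m_j$ as lying within $o(T^{-1})$ of $\G$, with
$\tau$ of the order of the square root of that bound.\\[3pt]
$1/V=O_P(1)$ &
This is used in Section B.3.2 and written out in Section B.3.3.\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{The two spaces.}
Assumption~\ref{a2}(iii) is automatic for bounded $g$ and a uniformly bounded
network class. It still holds if a free intercept is added, because the fitted
intercept is the sample mean of $y$ minus that of the bounded part.

Unrestricted Fourier regression is covered as well. Let the basis functions
satisfy $|\phi_k|\le1$, let $J\log(NT)=o(T^{1/2})$, and let the inverse of the
sample Gram matrix have norm $O_P(1)$, as in Section B.3.2 of LMNS. The set
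$\G_M$ of Assumption~\ref{a2} lies in a ball of radius $2M$ in a space of
dimension at most $J$. By comparison of volumes it has a $\delta$-net of size at
most $(1+4M/\delta)^J$, which gives (i). Given (ii), choose $g_0\in\G_B$ with
$\|g_0-g\|_\infty=o(T^{-1/2})$. Each $\langle\phi_k,y-g_0\rangle_T$ has second
moment $O(1/T)$, uniformly in $k$. The least squares formula then yields
$\|\widehat g-g_0\|_\infty=O_P(J/\sqrt T)$, which gives (iii).

\subsection{Counterexamples}

In these examples $g=0$, $g_\beta=1$, and the $v_t$ are i.i.d.\ standard normal
and independent of $X$, with sample mean $\bar v$. Unless stated otherwise,
$u=0$ and $N=T$. Both spaces contain $0$ and have at most two parameters. Each
example therefore satisfies all the assumptions of LMNS, with $\varphi_\G=0$,
once the infimum and supremum are exchanged and the covering bound is read for
$\delta\le1$.

\begin{example}[Steps along the representer]\label{ex1}
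Let the in-sample characteristics be i.i.d.\ uniform on $[0,1]$, and let
$L(h)=h(1)$. Let $\G_B$ be the constants in $[-1,1]$, and let
$\GD=\{\theta\max(x,0):|\theta|\le1\}$. With probability tending to one, the
Fourier forecast is $\bar v$ and the network forecast is
\[
\langle x,y\rangle_T/\|x\|_T^2=\tfrac32\bar v+o_P(T^{-1/2}).
\]
The limiting variances are $1$ and $9/4$, so there is no common expansion. Here
$\zeta^*(x)=6x-2$, and only Assumption~\ref{a3}(iii) fails.
\end{example}

\begin{example}[Boundedness and the size of the cross-section]
Let each asset keep one characteristic in $\{0,1\}$ throughout the sample, equal
to $1$ with probability $\epsilon$, where $N\epsilon\to0$. Let both spaces be
$\{h:|h(0)|\le1,\ |h(1)|\le R\}$, written as $a+b\max(x,0)$ or as
$a+b\cos\pi x$. Let $L(h)=(1-w)h(0)+wh(1)$, so that
$\zeta^*(0)=(1-w)/(1-\epsilon)$ and $\zeta^*(1)=w/\epsilon$.

With probability tending to one the value $1$ is not observed, and
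$\widehat g(0)=\bar v$, $\widehat g(1)=R/2$ is a minimizer.
Assumption~\ref{a3}(iii) holds with $\tau=\epsilon/T$. If $wR\sqrt T\to\infty$,
the forecast error is positive with probability tending to one, so
\eqref{eq:clt} fails for every choice of $V$. This happens in each of the
following cases.
\begin{center}
\begin{tabular}{ccccl}
\toprule
$N$&$\epsilon$&$w$&$R$&Only condition violated\\
\midrule
$T$&$T^{-5/4}$&$1/2$&$1$&$\|\zeta^*\|_\infty\le M$\\
$T$&$T^{-5/4}$&$\epsilon$&$T$&Assumption~\ref{a2}(iii)\\
$\lceil T^{1/5}\rceil$&$T^{-1/4}$&$\epsilon$&$1$&$T\le CN$\\
\bottomrule
\end{tabular}
\end{center}
\end{example}

\begin{example}[Idiosyncratic dependence]
Let both spaces be the constants in $[-1,1]$, and let $\sum_jw_j=1$. Let
$u_{i,t}=\eta_t$, where the $\eta_t$ are i.i.d.\ standard normal and independent
of $(X,v)$. With probability tending to one the forecast error is
$\bar v+\bar\eta$. Since $\sqrt T\bar\eta$ is standard normal and independent of
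$(X,v)$, \eqref{eq:exp} fails for every $\zeta^*$. Only
Assumption~\ref{a1}(iii) is violated.
\end{example}

\section{Technical Appendix}

\subsection{Intuition}

Fix $h$ and put $\Delta=h-g$. The scaled excess loss $T[Q(h)-Q(g)]$ has mean
$T\langle\Delta,\Delta\rangle$. Independence over time keeps the variance
contributed by the errors at that order. Independence across assets does the
same for the left side of \eqref{eq:key}. For a small constant $c$, the mean
enters an exponential moment with weight $c$ and the variances with weight
$c^2$. The mean therefore dominates whatever the size of $\Delta$, and small and
large $\Delta$ need no separate treatment.

\subsection{Assumptions}\label{sec:ass}

Throughout, $C,M\ge1$ are constants and
$\dist(h,\G)=\inf_{h'\in\G}\|h-h'\|_\infty$. We call $Y$ sub-Gaussian with
parameter $\sigma$ if $\E(e^{sY}\mid X)\le e^{\sigma^2s^2/2}$ for all real $s$.
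This implies $\E(Y\mid X)=0$ and $\E(Y^2\mid X)\le\sigma^2$.

\begin{assumption}[Data]\label{a1}\leavevmode
\begin{enumerate}[label=(\roman*),nosep]
\item The histories $(x_{i,0},\dots,x_{i,T})$ are independent across $i$, and
$T\le CN$.
\item Given $X$, the vectors $(v_t,u_t)$, where $u_t=(u_{i,t})_{i\le N}$, are
independent over $t$. Their coordinates are sub-Gaussian with parameter $C$.
Also $|g_\beta|\le C$.
\item The eigenvalues of every $\Cov(u_t\mid X)$ are at most a nonrandom
$\kappa=o(N)$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Spaces]\label{a2}
For $\G=\GD$ and for $\G=\G_B$, with $\G_M=\{h\in\G:\|h-g\|_\infty\le M\}$:
\begin{enumerate}[label=(\roman*),nosep]
\item For $0<\delta\le1$, the set $\G_M$ contains a $\delta$-net for
$\|\cdot\|_\infty$ of size at most $(CT/\delta)^p$, where $p\ge1$ and
$p\log(NT)=o(N^{1/2})$.
\item $\dist(g,\G)=o(T^{-1/2})$.
\item $P(\widehat g\in\G_M)\to1$.
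\end{enumerate}
\end{assumption}

Let $\mathcal A$ be the linear span of the differences of elements of
$\GD\cup\G_B$. This is the space that LMNS call $\mathcal A_{NT}$.

\begin{assumption}[Representers]\label{a3}\leavevmode
\begin{enumerate}[label=(\roman*),nosep]
\item For each $T$, the elements of $\mathcal A$ are square integrable and the
maps $h\mapsto h(x_{j,T})$ are $L^2(\mu)$-continuous on $\mathcal A$. Denote
their Riesz representers in the closure of $\mathcal A$ by $m_j$, and put
$\zeta^*=\sum_jw_jm_j$.
\item $\max_j\|m_j\|_T=O_P(1)$ and $\|\zeta^*\|_\infty\le M$.
\item For each of the two spaces there is a positive $\tau=o(T^{-1/2})$ such
that
\[
\max_j\rho(m_j)=o_P(\tau T^{-1/2}),\qquad\text{where}\quad
\rho(m):=\max_\pm\dist(\widehat g\pm\tau m,\G).
\]
\end{enumerate}
\end{assumption}

\subsection{Proofs}\label{sec:proofs}

Fix either space $\G$, and a nonrandom $g_0\in\G$ with
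$\|g_0-g\|_\infty=o(T^{-1/2})$. Write $\widehat\Delta=\widehat g-g$ and
$r=y-\widehat g$.

By H\"older's inequality, sub-Gaussian parameters add under arbitrary
dependence. Hence every $e_{i,t}$ is sub-Gaussian with a common constant
parameter $\sigma$. For a nonrandom function $\Delta$, the average
$\frac1N\sum_ie_{i,t}\Delta(x_{i,t-1})$ then has parameter
$\frac\sigma N\sum_i|\Delta(x_{i,t-1})|$. Independence over $t$ and the
Cauchy--Schwarz inequality give
\begin{equation}\label{eq:sg}
\E\bigl[\exp\bigl(sT\langle e,\Delta\rangle_T\bigr)\mid X\bigr]
\le\exp\bigl(\sigma^2s^2T\|\Delta\|_T^2/2\bigr),\qquad s\in\mathbb R.
\end{equation}
Also $\|e\|_T=O_P(1)$, and so $\|r\|_T\le\|y-g_0\|_T=O_P(1)$.

\subsubsection{Proof of Theorem~\ref{th1}}\label{sec:p1}

The proof uses two lemmas, which are proved directly after it.

\begin{proof}
Take $\zeta^*$ from Assumption~\ref{a3}. It depends only on $\mu$, $L$ and
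$\mathcal A$, so it is the same for both methods. Since $\widehat\Delta=e-r$ and
$\langle e-u,\zeta^*\rangle_T=\frac1T\sum_t\B_{t-1}v_t$,
\begin{equation}\label{eq:id}
\widehat z_{T+1|T}-z_{T+1|T}-\frac1T\sum_t\B_{t-1}v_t
=\bigl[L(\widehat\Delta)-\langle\widehat\Delta,\zeta^*\rangle_T\bigr]
-\langle r,\zeta^*\rangle_T+\langle u,\zeta^*\rangle_T .
\end{equation}
We show that each of the three terms on the right is $o_P(T^{-1/2})$.

For the first term, $L$ and $\langle\cdot,\zeta^*\rangle$ agree at
$\widehat g-g_0\in\mathcal A$. Therefore
\[
L(\widehat\Delta)-\langle\widehat\Delta,\zeta^*\rangle
=L(g_0-g)-\langle g_0-g,\zeta^*\rangle=o(T^{-1/2}).
\]
Put $a_i(\Delta)=\frac1T\sum_t(\Delta\zeta^*)(x_{i,t-1})$ and
$q_i(\Delta)=\frac1T\sum_t\Delta(x_{i,t-1})^2$. Since $a_i^2\le M^2q_i$,
Lemma~\ref{lem:offset} applies to $\xi_i=\E a_i-a_i$. It gives
$\langle\widehat\Delta,\zeta^*\rangle-\langle\widehat\Delta,\zeta^*\rangle_T
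=o_P(T^{-1/2})$.

For the second term, Lemma~\ref{lem:normal} and Assumption~\ref{a3} give
\[
|\langle r,\zeta^*\rangle_T|
\le\sum_j|w_j|\Bigl(\frac\tau2\|m_j\|_T^2+\frac{\rho(m_j)}\tau\|r\|_T\Bigr)
=o_P(T^{-1/2}).
\]
Given $X$, the third term has mean zero and variance at most
$\kappa M^2/(NT)=o(1/T)$. This proves \eqref{eq:exp}.

For \eqref{eq:clt} we use the Berry--Esseen theorem
\citep[Section XVI.5]{feller1971}: if $Y_t$ are independent and centered with
total variance one, the distribution function of $\sum_tY_t$ is uniformly within
$6\sum_t\E|Y_t|^3$ of the standard normal one. Apply it given $X$ to
$Y_t=\B_{t-1}v_t/\sqrt{TV}$. As $|\B_{t-1}|\le CM$ and $v_t$ is sub-Gaussian,
the bound is $O(T^{-1/2}V^{-3/2})=o_P(1)$. Bounded convergence removes the
conditioning, and \eqref{eq:exp} gives \eqref{eq:clt}.

Finally, let $\Sigma_t=\Cov(f_t\mid X)$ be nonrandom. Then
$V=\frac1T\sum_t\B_{t-1}\Sigma_t\B_{t-1}'$ and
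$\overline V=\E V+\frac1T\sum_t\Var(\B_{t-1}\lambda_f)$. Each $\B_{t-1}$ is an
average of $N$ independent bounded vectors, and the $\Sigma_t$ are bounded.
Hence $\E|V-\overline V|=O(N^{-1/2})$, so $V/\overline V\to^P1$ if either is
bounded away from zero in probability.
\end{proof}

\begin{lemma}\label{lem:offset}
Let Assumptions~\ref{a1} and~\ref{a2} hold. For bounded functions $\Delta$, let
$\xi_i(\Delta)$ be linear in $\Delta$ and depend on the data only through the
history of asset $i$. Suppose that
\[
\E\xi_i(\Delta)=0,\qquad |\xi_i(\Delta)|\le2M\|\Delta\|_\infty,\qquad
\E\xi_i(\Delta)^2\le4M^2\,\E q_i(\Delta).
\]
Then $D=\frac1N\sum_i\xi_i$ satisfies
$D(\widehat\Delta)=O_P\bigl(p\log(NT)/\sqrt{NT}\bigr)=o_P(T^{-1/2})$.
\end{lemma}

\begin{proof}
Let $\gamma=T/N\le C$, $K=9CM^2$ and $c=\min\{1/(4\sigma^2),1/(2K)\}$. Define
\[
Z(h)=\sqrt{NT}\,D(h-g)-T\,[Q(h)-Q(g)].
\]
Fix $h\in\G_M$ and put $\Delta=h-g$, so that
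$Q(h)-Q(g)=\|\Delta\|_T^2-2\langle e,\Delta\rangle_T$. By \eqref{eq:sg} with
$s=2c$,
\[
\E\bigl(e^{cZ(h)}\mid X\bigr)
\le\exp\Bigl(c\sqrt{NT}\,D(\Delta)-\frac c2T\|\Delta\|_T^2\Bigr)
=\prod_{i=1}^Ne^{cS_i},
\]
where $S_i=\sqrt\gamma\,\xi_i(\Delta)-\gamma q_i(\Delta)/2$. The $S_i$ are
independent. Since $0\le q_i\le M^2$, we have $|S_i|\le K$ and
$\E S_i^2\le2\gamma\E\xi_i^2+\gamma^2\E q_i^2/2\le K\gamma\E q_i$. The
inequality $e^s\le1+s+s^2$ for $|s|\le1$ now gives
\[
\E e^{cS_i}\le1-\frac c2\gamma\E q_i+c^2K\gamma\E q_i\le1 .
\]
Hence $\E e^{cZ(h)}\le1$.

Let $\mathcal H$ be the net of Assumption~\ref{a2}(i) for $\delta=1/(NT)$. By
Markov's inequality and a union bound,
\[
P\Bigl(c\max_{h\in\mathcal H}Z(h)>\log|\mathcal H|+s\Bigr)\le e^{-s},
\qquad \log|\mathcal H|\le p\log(CNT^2).
\]
Replacing $h\in\G_M$ by a nearest point of $\mathcal H$ changes $Z(h)$ by at
most $2M\sqrt{NT}\,\delta+2T\delta(\|e\|_T+M)=O_P(1)$. By
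Assumption~\ref{a2}(iii), therefore, $Z(\widehat g)\le O_P(p\log(NT))$. Moreover
\[
T[Q(\widehat g)-Q(g)]\le T[Q(g_0)-Q(g)]
=T\|g_0-g\|_T^2-2T\langle e,g_0-g\rangle_T=o_P(1),
\]
because $T\langle e,g_0-g\rangle_T$ has second moment at most
$\sigma^2T\|g_0-g\|_\infty^2$ by \eqref{eq:sg}. Adding the two bounds gives
$\sqrt{NT}\,D(\widehat\Delta)\le O_P(p\log(NT))$. The same argument for $-\xi_i$
gives the lower bound.
\end{proof}

\begin{lemma}\label{lem:normal}
For every function $m$ and every $\tau>0$,
\[
|\langle r,m\rangle_T|\le\frac\tau2\|m\|_T^2+\frac{\rho(m)}\tau\|r\|_T .
\]
\end{lemma}

\begin{proof}
For every $h\in\G$,
$\|r\|_T\le\|y-h\|_T\le\|r\mp\tau m\|_T+\|\widehat g\pm\tau m-h\|_\infty$.
Hence $\|r\mp\tau m\|_T\ge\max\{\|r\|_T-\rho(m),0\}$, and so
$\|r\mp\tau m\|_T^2\ge\|r\|_T^2-2\rho(m)\|r\|_T$. Expand the left side for both
signs and divide by $2\tau$.
\end{proof}

\subsubsection{Proof of Corollary~\ref{cor}}\label{sec:p2}

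\begin{proof}
By scaling $\omega$ and $\tau$, we may assume $\|\omega\|_\infty\le M$. Use
\eqref{eq:id} with $\zeta^*=\omega$. Its first term is exactly
$D(\widehat\Delta)$ for
\[
\xi_i(\Delta)=(\Delta\omega)(x_{i,T})-a_i(\Delta).
\]
Clearly $|\xi_i|\le2M\|\Delta\|_\infty$. Because the distribution of $x_{i,t}$
does not depend on $t$, we have $\E\xi_i=0$ and
$\E\xi_i^2\le2M^2\E\Delta(x_{i,T})^2+2M^2\E q_i=4M^2\E q_i$. So
Lemma~\ref{lem:offset} applies. The second term is $o_P(T^{-1/2})$ by
Lemma~\ref{lem:normal} with $m=\omega$. The arguments for the third term and for
the normal limits are unchanged.
\end{proof}

\end{document}
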